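\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{condi}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\Fjk}{\textnormal{F}_{j}^{(k)}}
\newcommand{\FACT}{\textnormal{FACT}_{j}}

\begin{document}

\title{FACT Revisited: A Short Proof of Valid Random Forests Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The self-normalized feature-residual correlation test (FACT) of Chi, Fan and Lv uses random forests to decide whether a feature carries information about a response beyond that in the other features. Its main guarantee is a nonasymptotic tail bound under the null hypothesis, together with the validity of the resulting e-value. In this paper, we give a short and elementary proof of that theorem, with its original conditions and explicit constants. We measure the errors in the numerator and the denominator of the statistic by a single norm, bound the mean of this norm, and apply the Markov inequality once. The argument needs no martingale inequality, no Berry--Esseen theorem, and no property of the forests other than their mean squared errors. It gives a smaller remainder that is free of the test threshold, and the same estimate also yields the power guarantee.
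\end{abstract}

\textit{Running title}: FACT revisited

\section{Introduction}\label{sec:intro}

Random forests \citep{breiman} often predict well with many dependent features, but a fitted forest does not reveal which features matter. One way to make this question precise is to test whether a feature $X_j$ is independent of the response $Y$ given the remaining features $\bX_{-j}$. The generalized covariance measure (GCM) of \citet{shah} does so by regressing both $Y$ and $X_j$ on $\bX_{-j}$ and studentizing the sum of the products of residuals. The FACT method of \citet{fact} adapts the GCM to random forests. It trains the forests on a separate sample, computes the statistic on several blocks and for several transformations of the data, and averages the corresponding e-values. The main theorem of that paper (Theorem~1 there) bounds the null tail probability of each statistic and shows that the average has mean at most one.

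Existing analyses of such statistics treat the numerator and the denominator as separate problems. \citet{shah} proved that the former is asymptotically normal and the latter is consistent, without a rate. For debiased machine learning in general, \citet{cns} obtained finite-sample results in two theorems. One uses the Berry--Esseen inequality for the estimator scaled by its true standard deviation, and the other controls the variance estimate when one nuisance estimate is bounded. The proof in \citet{fact} intersects nine events, one for each error term, and bounds their probabilities one at a time. Another route is to condition on the training sample and quote the Berry--Esseen theorem for Student's statistic \citep{bentkus}, in the manner of \citet{kim}. That route leaves the self-normalization to a much deeper theorem. It also calls for third moments of the fitted residual products, which mean squared error conditions do not control.

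Our proof rests on two observations. First, the absolute value of the numerator and the denominator are both seminorms of the vector of residual products. Their sum is a norm, and one bound on its mean accounts for every effect of the forests on the test. Second, such a first moment bound is already enough. If $n$ is the inference sample size and $B_1,B_2$ are the mean squared errors of the forests, it leads to a remainder of order
\begin{equation}\label{eq:rate}
(nB_1B_2)^{1/4}+n^{-1/4}+B_1^{1/4}+B_2^{1/4}.
\end{equation}
The first term looks worse than the term $\ell\sqrt{nB_1B_2}$ in the original theorem, where $\ell=-\log(B_1B_2)$. However, that theorem also contains the term $1/\ell$, and the geometric mean of the two is exactly $(nB_1B_2)^{1/4}$. Hence nothing is lost by giving all the errors one common threshold. Table~\ref{tab:compare} lists what this removes from the proof.

\begin{table}[t]
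\centering
{\small
\begin{tabular}{lll}
\toprule
 & \citet{fact} & This paper\\
\midrule
Exceptional events & nine & one\\
Burkholder--Davis--Gundy inequality & quoted & not needed\\
Normal approximation of an i.i.d.\ sum & from a quoted theorem & by Taylor expansion\\
Lower bound on the variance & separate lemma & one line\\
Boundedness of the forest $\widehat X$ & used & not needed\\
Remainder depends on the threshold & yes & no\\
\bottomrule
\end{tabular}}
\caption{Ingredients of the two proofs of the size theorem.}\label{tab:compare}
\end{table}

The individual tools are not new. The decomposition of the residual products, and the control of the product of the two regression errors by the Cauchy--Schwarz inequality, come from \citet{shah}. \citet{fact} already apply the triangle inequality to the denominator, and we follow them in integrating the tail bound to obtain the e-value property. The choice of our threshold is the familiar one that turns a Wasserstein bound into a Kolmogorov bound; see, e.g., \citet{ross}. Lemma~\ref{lem:clt} is a weak form of the classical Berry--Esseen inequality, proved by the replacement method of \citet{lindeberg} with Gaussian smoothing as in \citet{bolthausen}. Our contribution is the reduction of the whole theorem to a single first moment estimate.

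Section~\ref{sec:rf} gives the setting, and Section~\ref{sec:fact} recalls the test and defines the norm. Section~\ref{sec:theory} states the results on size and power. Complete proofs follow in the Supplementary Material.

\section{Random forests estimates in high dimensions}\label{sec:rf}

We work in the setting of the theoretical part of \citet{fact}, where the data are not standardized and the training sample is independent. Let $Y$ be a scalar response and $\bX=(X_1,\ldots,X_p)^T$ a feature vector. The inference sample $\{(\bX_i,Y_i)\}_{i=1}^n$ consists of independent and identically distributed (i.i.d.) copies of $(\bX,Y)$. Fix $1\le j\le p$, and write $\bX_{-j}$ and $\bX_{-ij}$ for $\bX$ and $\bX_i$ without their $j$th coordinates $X_j$ and $X_{ij}$.

Let $\mathcal X_0$ denote the training sample together with the internal randomization of the forests. It is independent of $(\bX,Y)$ and of the inference sample. Given measurable transformations $g_1,g_2$, let $\widehat Y(\cdot)$ and $\widehat X(\cdot)$ be the estimates, built from $\mathcal X_0$, of the regression functions of $g_1(Y)$ and $g_2(X_j)$ on $\bX_{-j}$.

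\begin{condi}\label{c1}
$\E\{\E(g_1(Y)|\bX_{-j})-\widehat Y(\bX_{-j})\}^2\le B_1$.
\end{condi}

\begin{condi}\label{c2}
$\E\{\E(g_2(X_j)|\bX_{-j})-\widehat X(\bX_{-j})\}^2\le B_2$.
\end{condi}

Rates of this kind for high-dimensional random forests can be found in \citet{cvfl}. The dimensionality, the training sample size, and the learning algorithm enter our analysis only through $B_1$ and $B_2$.

\section{FACT and a norm for self-normalized sums}\label{sec:fact}

\subsection{The FACT statistics}

Let $K$ and $L$ be fixed positive integers and let $n\ge K$. Split $\{1,\ldots,n\}$ into blocks $H_1,\ldots,H_K$ whose sizes differ by at most one. With
\[
d_i=[g_1(Y_i)-\widehat Y(\bX_{-ij})]\,[g_2(X_{ij})-\widehat X(\bX_{-ij})]
\]
and $\bar d_k$ the average of the $d_i$ over $H_k$, the statistic for block $k$ is
\begin{equation}\label{eq:F}
\Fjk=\frac{\sum_{i\in H_k}d_i}{\{\sum_{i\in H_k}(d_i-\bar d_k)^2\}^{1/2}}.
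\end{equation}
We set $0/0=0$ and $|x/0|=\infty$ for $x\ne0$; Theorem~\ref{thm:size} holds under any such convention. For a tuning parameter $0\le\epsilon\le1$ and the standard Gaussian distribution function $\Phi$, define
\begin{equation}\label{eq:e}
P_j^{(k)}=2\Phi(-|\Fjk|),\quad e_j^{(k)}=(P_j^{(k)}\vee\epsilon)^{-1/2}-1,\quad e_j(g_1,g_2)=K^{-1}\sum_{k=1}^Ke_j^{(k)}.
\end{equation}
Given transformation pairs $(g_{1l},g_{2l})$, $1\le l\le L$, the final statistic is $\FACT=L^{-1}\sum_{l=1}^Le_j(g_{1l},g_{2l})$. The map from $P_j^{(k)}$ to $e_j^{(k)}$ is a truncated version of the calibrator of \citet{shafer}. See \citet{vovk} for calibration in general and \citet{ignatiadis} for the calibration of approximate p-values.

\subsection{One norm for the numerator and the denominator}\label{sec:norm}

Fix a block and relabel it as $\{1,\ldots,m\}$, so that $n/(2K)\le m\le n$. For $x\in\mathbb R^m$ with average $\bar x$, put
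\begin{equation}\label{eq:norm}
S(x)=\frac1{\sqrt m}\sum_{i=1}^mx_i,\qquad V(x)=\Big\{\frac1m\sum_{i=1}^m(x_i-\bar x)^2\Big\}^{1/2},\qquad \|x\|=|S(x)|+V(x).
\end{equation}
Then $\Fjk=S(d)/V(d)$ with $d=(d_1,\ldots,d_m)^T$. The map $S$ is linear, and $V$ is a multiple of the Euclidean length of an orthogonal projection. Thus $|S|$, $V$, and $\|\cdot\|$ all satisfy the triangle inequality.

We use this norm to compare $d$ with the vector $a$ of products of the true residuals,
\begin{equation}\label{eq:a}
a_i=\xi_i\eta_i,\qquad \xi_i=g_1(Y_i)-\E(g_1(Y_i)|\bX_{-ij}),\qquad \eta_i=g_2(X_{ij})-\E(g_2(X_{ij})|\bX_{-ij}).
\end{equation}
The $a_i$ are i.i.d.\ and do not involve the forests.

\section{Nonasymptotic theory}\label{sec:theory}

\subsection{Size analysis under the null hypothesis}

The following definition and regularity condition are those of \citet{fact}.

\begin{defn}
We call $X_j$ a null feature when $X_j$ and $Y$ are independent given $\bX_{-j}$.
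\end{defn}

\begin{condi}\label{c3}
The function $g_2$ takes values in $[0,1]$. There are constants $\varsigma_1,\varsigma_2,D,D_2>0$ such that $\E[g_1(Y)^4]\le D_2$ and, almost surely,
\[
\Var(g_2(X_j)|\bX_{-j})\ge\varsigma_1,\qquad \Var(g_1(Y)|\bX)\ge\varsigma_2,\qquad \Var(g_1(Y)|\bX_{-j})\le D.
\]
\end{condi}

\begin{theorem}\label{thm:size}
Let $X_j$ be a null feature and $n\ge K$. Suppose that every transformation pair in use satisfies Conditions~\ref{c1}--\ref{c3} with $0<B_1,B_2<1$. There is a constant $C>0$, depending only on $K,\varsigma_1,\varsigma_2,D,D_2$, such that the following hold with
\[
\delta_n=3\Big(\frac{nB_1B_2}{\varsigma_1\varsigma_2}\Big)^{1/4}+C\big(n^{-1/4}+B_1^{1/4}+B_2^{1/4}\big).
\]

\noindent\textnormal{(a)} For each $1\le k\le K$ and $t\ge0$,
\begin{equation}\label{eq:uniform}
\Prob(|\Fjk|\ge t)\le2\Phi(-t)+\delta_n.
\end{equation}
In particular, with $\ell=-\log(B_1B_2)$ and $c=tn^{-1/4}\log n+(2t+1)(2B_1^{1/4}+B_2^{1/4})+\ell\sqrt{nB_1B_2}$,
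\begin{equation}\label{eq:original}
\Prob(|\Fjk|>t)\le2\Phi(-t)+\frac{16c}{5\sqrt{\varsigma_2}\,\varsigma_1}+C\big(n^{-1/4}+B_1^{1/4}+B_2^{1/4}\big)+\frac1\ell.
\end{equation}

\noindent\textnormal{(b)} If $\delta_n\le\epsilon\le1$, then
\begin{equation}\label{eq:valid}
\E(e_j(g_1,g_2))\le1\quad\text{and}\quad\E(\FACT)\le1.
\end{equation}
In particular, \eqref{eq:valid} holds for all large $n$ when $\epsilon=(\log n)^{-1}$ and $(B_1+B_2)(\log n)^2\sqrt n=o(1)$.
\end{theorem}

The two statements introduced by ``in particular'' make up Theorem~1 of \citet{fact}. By \eqref{eq:valid}, the test that rejects when $\FACT\ge1/\alpha$ has size at most $\alpha$. Part (b) also shows that the choice $\epsilon=(\log n)^{-1}$ is valid under the weaker assumption $nB_1B_2+B_1+B_2=o\{(\log n)^{-4}\}$. One forest may therefore converge slowly if the other converges quickly.

Working with \eqref{eq:uniform} also closes a small gap. The last step of the original proof takes the remainder in \eqref{eq:original} to be at most $(\log n)^{-1}$ for large $n$, which can fail near the boundary of the rate assumption. For $B_1=B_2=\{\sqrt n(\log n)^2\log\log n\}^{-1}$, we have $\ell^{-1}\log n=1-O(\log\log n/\log n)$, while $c\log n\ge1/\log\log n$ for large $n$. The remainder then eventually exceeds $(\log n)^{-1}$. In contrast, $\delta_n=o(1/\log n)$ throughout the assumed range.

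\subsection{Power analysis}

The same norm controls the test under the alternative. Let $\kappa_l$ be the mean of $a_1$ in \eqref{eq:a} for the pair $(g_{1l},g_{2l})$, and let $\kappa=\max_{1\le l\le L}|\kappa_l|$.

\begin{theorem}\label{thm:power}
Suppose that all $L$ pairs satisfy Conditions~\ref{c1}--\ref{c3} with $nB_1B_2+B_1+B_2\le1$, and that $\kappa>0$ and $\epsilon=0$. Let $C_0=12(1+\sqrt D)$. Then for all $n\ge K$ and $z\ge2$,
\begin{equation}\label{eq:power}
\Prob\Big(\FACT\ge\frac{z-1}{KL}\Big)\ge1-\frac{C_0}{\kappa}\sqrt{\frac{K\log z}{n}}.
\end{equation}
Moreover, $\log\E(\FACT)\ge n\kappa^2/(4C_0^2K)-\log(4KL)$ whenever $n\kappa^2\ge4C_0^2K$.
\end{theorem}

The case $L=2$ recovers the power bounds of \citet[Theorem~2]{fact}. Their assertion about $\log\E(\FACT)$ is written with the symbol $O(\cdot)$, but their proof establishes a lower bound, and it is the lower bound that we prove.

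\begin{thebibliography}{99}

\bibitem[Bentkus and G\"otze(1996)]{bentkus}
Bentkus, V. and F. G\"otze (1996). The Berry--Esseen bound for Student's statistic. \emph{Ann. Probab.} 24, 491--503.

\bibitem[Bolthausen(1982)]{bolthausen}
Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

\bibitem[Breiman(2001)]{breiman}
Breiman, L. (2001). Random forests. \emph{Machine Learning} 45, 5--32.

\bibitem[Chernozhukov et~al.(2023)]{cns}
Chernozhukov, V., W. K. Newey, and R. Singh (2023). A simple and general debiased machine learning theorem with finite-sample guarantees. \emph{Biometrika} 110, 257--264.

\bibitem[Chi et~al.(2022a)]{fact}
Chi, C.-M., Y. Fan, and J. Lv (2022a). FACT: High-dimensional random forests inference. arXiv:2207.01678, version dated November 12, 2023.

\bibitem[Chi et~al.(2022b)]{cvfl}
Chi, C.-M., P. Vossler, Y. Fan, and J. Lv (2022b). Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50, 3415--3438.

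\bibitem[Ignatiadis et~al.(2024)]{ignatiadis}
Ignatiadis, N., R. Wang, and A. Ramdas (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.

\bibitem[Kim and Ramdas(2024)]{kim}
Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30, 683--711.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

\bibitem[Ross(2011)]{ross}
Ross, N. (2011). Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 210--293.

\bibitem[Shafer(2021)]{shafer}
Shafer, G. (2021). Testing by betting: a strategy for statistical and scientific communication. \emph{J. Roy. Statist. Soc. Ser. A} 184, 407--431.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

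\bibitem[Vovk and Wang(2021)]{vovk}
Vovk, V. and R. Wang (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.} 49, 1736--1754.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}
{\bf\Large Supplementary Material to ``FACT Revisited: A Short Proof of Valid Random Forests Inference''}
\end{center}

\noindent Section~\ref{app:thm} proves the two theorems, and Section~\ref{app:lem} proves the two lemmas they use. We keep the notation of Section~\ref{sec:norm} and write $Z$ for a standard Gaussian variable independent of everything else. The letter $C$ denotes positive constants, not always the same, that depend only on $K,\varsigma_1,\varsigma_2,D,D_2$.

\section{Proofs of Theorems \ref{thm:size}--\ref{thm:power}}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:size}}

Since $X_j$ is null, $\xi_1$ and $\eta_1$ are independent and centered given $\bX_{-1j}$, so $\E a_1=0$. Condition~\ref{c3} gives $|\eta_1|\le1$ and
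\begin{equation}\label{eq:moments}
\sigma^2\coloneqq\E a_1^2=\E\{\eta_1^2\,\E(\xi_1^2|\bX_1)\}\ge\varsigma_1\varsigma_2,\qquad \sigma^4\le\E a_1^4\le\E\xi_1^4\le16D_2.
\end{equation}
We collect all the errors in the single random variable
\[
\Delta=\sigma^{-1}\big(\|d-a\|+|V(a)-\sigma|\big).
\]
Lemma~\ref{lem:norm} gives $\E\|d-a\|\le2(\sqrt{B_1}+\sqrt{DB_2}+\sqrt{nB_1B_2})$. Also, since $V(a)^2=m^{-1}\sum_ia_i^2-m^{-1}S(a)^2$,
\[
\sigma\,\E|V(a)-\sigma|\le\E|V(a)^2-\sigma^2|\le(\E a_1^4/m)^{1/2}+\sigma^2/m\le Cn^{-1/2}.
\]
Hence $\E\Delta\le h^2$, where $h>0$ is defined by
\begin{equation}\label{eq:h}
h^2=2\Big(\frac{nB_1B_2}{\varsigma_1\varsigma_2}\Big)^{1/2}+C\big(n^{-1/2}+B_1^{1/2}+B_2^{1/2}\big).
\end{equation}

We now prove part (a). If $|\Fjk|\ge t$, then $|S(d)|\ge tV(d)$, and the triangle inequality yields
\[
|S(a)|\ge t\{V(a)-V(d-a)\}-|S(d-a)|\ge\sigma\{t-(1\vee t)\Delta\}.
\]
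The Markov inequality gives $\Prob(\Delta>h)\le h$. By \eqref{eq:moments}, Lemma~\ref{lem:clt} applies to $w_i=a_i/\sigma$ with $\beta\le C$. Therefore,
\begin{equation}\label{eq:chain}
\begin{split}
\Prob(|\Fjk|\ge t)&\le h+\Prob\big(|S(a)|/\sigma\ge t-(1\vee t)h\big)\\
&\le h+\Prob\big(|Z|\ge t-(1\vee t)h\big)+Cn^{-1/4}\\
&\le2\Phi(-t)+2h+Cn^{-1/4}.
\end{split}
\end{equation}
The last step uses $\Prob(t-(1\vee t)h\le|Z|<t)\le h$, which needs checking only for $h<1$. For $t\le1$, it holds because the density of $|Z|$ is less than one. For $t>1$, it holds because this density is decreasing, so that $[(1-h)t,t]$ carries at most a fraction $h$ of the mass of $[0,t]$. As the square root is subadditive and $2\sqrt2<3$, \eqref{eq:h} and \eqref{eq:chain} give \eqref{eq:uniform}.

To deduce \eqref{eq:original}, note that $\ell>0$, $c\ge\ell\sqrt{nB_1B_2}$, and $\varsigma_1\le1$. The inequality of arithmetic and geometric means then gives
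\[
3\Big(\frac{nB_1B_2}{\varsigma_1\varsigma_2}\Big)^{1/4}\le\frac{9\ell\sqrt{nB_1B_2}}{4\sqrt{\varsigma_1\varsigma_2}}+\frac1\ell\le\frac{16c}{5\sqrt{\varsigma_2}\,\varsigma_1}+\frac1\ell.
\]

For part (b), observe that \eqref{eq:uniform} says $\Prob(P_j^{(k)}\le s)\le s+\delta_n$ for $0<s\le1$. If $\delta_n\le\epsilon\le1$, it follows that
\[
\E e_j^{(k)}=\int_1^{\epsilon^{-1/2}}\Prob(P_j^{(k)}\le z^{-2})\,dz\le1-\sqrt\epsilon+\frac{\delta_n}{\sqrt\epsilon}\le1.
\]
Averaging over blocks and transformation pairs gives \eqref{eq:valid}. Finally, suppose that $(B_1+B_2)(\log n)^2\sqrt n=o(1)$. Then
\[
(nB_1B_2)^{1/4}\le\{\sqrt n(B_1+B_2)\}^{1/2}=o(1/\log n)\quad\text{and}\quad B_1^{1/4}+B_2^{1/4}=o(n^{-1/8}),
\]
so $\delta_n\le(\log n)^{-1}\le1$ for all large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

Fix a block and a pair with $|\kappa_l|=\kappa$, and let $t=2\sqrt{\log z}\ge1$. If $|\Fjk|>t$, then $P_j^{(k)}\le\exp(-t^2/2)=z^{-2}$. All $KL$ terms averaged in $\FACT$ are nonnegative, so in this case $\FACT\ge(z-1)/(KL)$.

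If instead $|\Fjk|\le t$, put $y=d-\kappa_l\boldsymbol1$, where $\boldsymbol1$ is the vector of ones. Since $S(y)=S(d)-\sqrt m\,\kappa_l$ and $V(y)=V(d)$,
\[
\sqrt m\,\kappa\le|S(y)|+|S(d)|\le|S(y)|+tV(y)\le t\|y\|.
\]
The variables $a_i-\kappa_l$ are i.i.d.\ and centered, with variance at most $\E\xi_1^2\le D$. Hence \eqref{eq:two} below and Lemma~\ref{lem:norm} give
\[
\E\|y\|\le\E\|a-\kappa_l\boldsymbol1\|+\E\|d-a\|\le4(1+\sqrt D).
\]
By the Markov inequality, $\Prob(|\Fjk|\le t)\le4(1+\sqrt D)t/(\sqrt m\,\kappa)$. This proves \eqref{eq:power}, because $m\ge n/(2K)$ and $8\sqrt2<12$. For the last assertion, take $z=\exp\{n\kappa^2/(4C_0^2K)\}\ge2$. The right-hand side of \eqref{eq:power} is then $1/2$, so $\E(\FACT)\ge(z-1)/(2KL)\ge z/(4KL)$. \qed

\section{Two lemmas}\label{app:lem}

\subsection{Lemma~\ref{lem:norm} and its proof}

This is the only place where the forests appear. The feature $X_j$ need not be null.

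\begin{lemma}\label{lem:norm}
Under Conditions~\ref{c1}--\ref{c3}, $\E\|d-a\|\le2\big(\sqrt{B_1}+\sqrt{DB_2}+\sqrt{nB_1B_2}\big)$.
\end{lemma}

\noindent\textit{Proof}. For any $x\in\mathbb R^m$, we have $V(x)\le(m^{-1}\sum_ix_i^2)^{1/2}\le m^{-1/2}\sum_i|x_i|$. Thus a random vector $x$ with identically distributed coordinates satisfies
\begin{equation}\label{eq:two}
\E\|x\|\le
\begin{cases}
2\sqrt m\,\E|x_1|&\text{always},\\
2(\E x_1^2)^{1/2}&\text{if }\E(x_ix_{i'})=0\text{ for all }i\ne i',
\end{cases}
\end{equation}
where the second case uses $\E S(x)^2=\E x_1^2$.

Let $u_i=\E(g_1(Y_i)|\bX_{-ij})-\widehat Y(\bX_{-ij})$ and $v_i=\E(g_2(X_{ij})|\bX_{-ij})-\widehat X(\bX_{-ij})$, so that $\E u_i^2\le B_1$ and $\E v_i^2\le B_2$. Since $d_i=(\xi_i+u_i)(\eta_i+v_i)$, we have
\[
d-a=b+q,\qquad b_i=u_iv_i,\qquad q_i=u_i\eta_i+v_i\xi_i.
\]
The Cauchy--Schwarz inequality gives $\E|b_1|\le\sqrt{B_1B_2}$. Given $(\mathcal X_0,\bX_{-ij})$, the errors $u_i$ and $v_i$ are constants, while $\eta_i$ and $\xi_i$ are centered with variances at most $1$ and $D$. Hence $(\E q_1^2)^{1/2}\le\sqrt{B_1}+\sqrt{DB_2}$ and $\E(q_i|\mathcal X_0)=0$. The $q_i$ are independent given $\mathcal X_0$, so $\E(q_iq_{i'})=0$ for $i\ne i'$. Now apply the first case of \eqref{eq:two} to $b$ and the second to $q$, and use $m\le n$. \qed

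\subsection{Lemma~\ref{lem:clt} and its proof}

The classical Berry--Esseen inequality gives the next lemma with $m^{-1/2}$ in place of $m^{-1/4}$, and a reader willing to quote it may skip this subsection. The weaker rate is all that Theorem~\ref{thm:size} needs, and it has a short direct proof.

\begin{lemma}\label{lem:clt}
Let $w_1,\ldots,w_m$ be i.i.d.\ with mean zero, variance one, and $\beta=\E|w_1|^3<\infty$. There is an absolute constant $A$ such that $\Prob(|S(w)|\ge s)\le\Prob(|Z|\ge s)+A\beta m^{-1/4}$ for all $s\in\mathbb R$.
\end{lemma}

\noindent\textit{Proof}. We may assume that $s>0$. Fix, once and for all, a smooth function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put
\[
f_0(y)=\psi\big(m^{-1/4}(y-s\sqrt m)\big),\qquad f_r(y)=\E f_0(y+\sqrt r\,Z),\quad r=1,\ldots,m.
\]
Differentiating $\psi$ gives $|f_r'''|\le A_1m^{-3/4}$, and for $r\ge1$ differentiating the Gaussian density instead gives $|f_r'''|\le A_1r^{-3/2}$, with $A_1$ an absolute constant. Let $T_i=w_1+\cdots+w_i$ and $T_0=0$. Since $f_{r+1}(y)=\E f_r(y+Z)$, we have the telescoping sum
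\[
\E f_0(T_m)-f_m(0)=\sum_{r=0}^{m-1}\E\big\{f_r(T_{m-r-1}+w_{m-r})-f_r(T_{m-r-1}+Z)\big\}.
\]
Expand each term to second order about $T_{m-r-1}$. The first two moments of $w_{m-r}$ and $Z$ agree, so only the Taylor remainders survive. As $\E|Z|^3\le2\le2\beta$, the sum is at most
\[
\frac{A_1\beta}{2}\sum_{r=0}^{m-1}(r\vee\sqrt m)^{-3/2}\le\frac{A_1\beta}{2}\Big\{(\sqrt m+2)m^{-3/4}+\int_{\sqrt m}^\infty y^{-3/2}\,dy\Big\}\le3A_1\beta m^{-1/4}.
\]
Finally, $\Prob(S(w)\ge s)\le\E f_0(T_m)$ and $f_m(0)\le\Prob(Z>s-m^{-1/4})\le\Phi(-s)+m^{-1/4}$. Thus $\Prob(S(w)\ge s)\le\Phi(-s)+(3A_1+1)\beta m^{-1/4}$. Adding the same bound for $-w$ proves the lemma. \qed

\end{document}
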